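\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Ab}{\mathbb{A}}
\newcommand{\Xb}{\mathbb{X}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Regret}{Regret}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\title{An Elementary Regret Analysis of Reinforcement Learning\\
with Mini-Batch Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For the risk-averse $Q$-learning method of Ruszczy\'nski and Zhang, we give a short, self-contained proof of the high-probability regret bound. We control the regression error by completing a square and rounding the parameters, and we pass from stage to stage by the triangle inequality in a weighted Euclidean norm. All tail estimates come from Markov's inequality for the exponential of a scalar sum. The argument also proves more: the constant in the exploration bonus is explicit, convexity of the risk measures is not needed, and the regret is $\widetilde{\mathcal{O}}\big(d^{3/2}HN^{(H-1)/2}\sqrt{K}\big)$ rather than $\widetilde{\mathcal{O}}\big(d^{3/2}HN^{H-1}\sqrt{K}\big)$, for $d$ features, $H$ stages, $K$ episodes, and batches of size $N\ge2$.
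\end{abstract}

\section{Introduction}

Our setting is a Markov Decision Process (MDP) with $H$ stages, a finite set of states $\Xb$, and a finite set of actions $\Ab$. We write $[1:H]=\{1,\dots,H\}$. An action $a$ taken in a state $x$ at a stage $h<H$ costs $r_h(x,a)\in[0,1]$ and leads to a state drawn from the distribution $\Pb_h(x,a)$. The terminal cost $r_H(x,a)=r_H(x)\in[0,1]$ does not depend on the action. Future costs are evaluated by a risk measure, and the model is unknown to the learner.

Ruszczy\'nski and Zhang \cite{RZ} proposed a learning method for this problem which uses $d$ features and observes $N$ samples of every transition. Their main result \cite[Thm.~1]{RZ} is that, for an absolute constant $c_\beta\ge2$ and the bonus coefficient $\beta=c_\beta dH\sqrt{\ln(2dKH/p)}$, the regret after $K$ episodes satisfies, with probability at least $1-p$,
\begin{equation}
\label{RZ-bound}
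\Regret(K)\le 3\beta\,S_H(N)\sqrt{2dK\ln(1+K)},\qquad S_H(t)=\sum_{h=0}^{H-1}t^h .
\end{equation}
Their proof, the only one known to us, consists of five lemmas and a concluding martingale argument. It imports a self-normalized inequality for vector martingales and a potential lemma from \cite{APS}, and a covering estimate from \cite{JYWJ}.

A proof of \eqref{RZ-bound} has two obstacles to overcome. First, the value function in the regression targets is computed from the same data as the regression. In \cite{RZ}, the regression weights are compared with the weights of an arbitrary policy, the difference is split into three terms, and the self-normalized inequality is applied over a net of functions. We compare the weights only with those of the exact Bellman update. Completing a square leaves one scalar sum, whose parameters we round to a grid in a cube. This removes the vector inequality, the covering lemma, the weights of policies, and the implicit condition on $c_\beta$. Second, a risk measure magnifies the errors made at later stages. In \cite{RZ}, the errors are followed along the observed trajectory, which produces a geometrically weighted martingale. We measure them in the mean square, over all episodes at once. Each stage then takes one triangle inequality, no martingale remainder appears, and the magnification is $\sqrt N$ instead of $N$.

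The individual tools are known. Optimism, and the idea of estimating uniformly over the parametric family containing the computed value functions, come from the risk-neutral analysis of Jin, Yang, Wang, and Jordan \cite{JYWJ}, on which \cite{RZ} is modeled. Least squares estimates were analyzed by a scalar exponential inequality and discretization by Russo and Van Roy \cite{RVR}; related arguments with data-dependent targets appear in \cite{JLM}. The treatment of linear MDPs in the lecture notes of Foster and Rakhlin \cite{FR} is in this spirit as well. The determinant estimate for the bonuses is standard \cite[Lem.~11]{APS}, and so is the comparison of a sum of conditional means with twice the observed sum; cf.\ \cite[Lem.~D.4]{CKMR}. We prove everything that we use.

On the side of risk, Markov risk measures were developed in \cite{R}, and the mini-batch construction is due to Dentcheva and Ruszczy\'nski \cite{DR}. It was recently combined with deep $Q$-networks in \cite{PR}. Regret bounds for other recursive risk measures were obtained in \cite{CDH,DWH,LL,XGH}. In particular, for the iterated Conditional Value at Risk at level $\alpha$, the bounds of Du, Wang, and Huang \cite{DWH} and of Chen et al.\ \cite{CDH} grow by a factor $\alpha^{-1/2}$ per stage, and \cite{CDH} obtains this from sums of squared confidence widths. These results, which concern model-based methods, are the closest precedent for our factor $\sqrt N$. Propagation of errors in weighted $L_p$-norms is a classical device of approximate dynamic programming; see Munos \cite{M}.

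Our aim is to derive \eqref{RZ-bound}, in a stronger form, from first principles. Section~\ref{s:model} describes the model. Section~\ref{s:method} recalls the method, explains the idea of the proof, and states the theorem. The Appendix contains the complete proof.

\section{Mini-batch risk and the multipattern structure}
\label{s:model}

We denote by $\|\cdot\|$ the Euclidean norm, by $\mathbf 1$ the vector of ones, and by $P[V]$ the mean of a function $V$ under a distribution $P$. Inequalities between vectors or functions are pointwise.

\subsection{Transition risk and dynamic programming}

A function $\varPhi:\Rb^n\to\Rb$ is called \emph{monetary} if it is nondecreasing, $\varPhi(0)=0$, and $\varPhi(v+c\mathbf 1)=\varPhi(v)+c$ for all $c\in\Rb$. Every coherent risk measure is monetary. A monetary function maps $[0,H]^n$ into $[0,H]$ and, since $v\le v'+\|v-v'\|_\infty\mathbf 1$, satisfies
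\begin{equation}
\label{Lip}
|\varPhi(v)-\varPhi(v')|\le\|v-v'\|_\infty .
\end{equation}

For every $h<H$ we are given a monetary \emph{aggregator} $\varPsi_h:\Rb^N\to\Rb$. In \cite{RZ}, it is a coherent law-invariant risk measure applied to the empirical distribution of its $N$ arguments. The \emph{mini-batch transition risk} of $V:\Xb\to\Rb$ is
\[
\sigma_h(x,a,V)=\Eb\big[\varPsi_h\big(V(Y^1),\dots,V(Y^N)\big)\big],
\]
with $Y^1,\dots,Y^N$ drawn independently from $\Pb_h(x,a)$. It is monetary in $V$. For $W=V-V'$, \eqref{Lip} and Jensen's inequality give
\begin{equation}
\label{L2}
\sigma_h(x,a,V)-\sigma_h(x,a,V')\le\Eb\Big[\max_j|W(Y^j)|\Big]
\le\Big(\Eb\sum_{j=1}^N W(Y^j)^2\Big)^{1/2}=\sqrt{N\,\Pb_h(x,a)[W^2]}.
\end{equation}

At the last stage we set $\varPsi_H\equiv0$ and $\sigma_H\equiv0$, and all value functions with the index $H+1$ are zero. With the monotone Bellman operators
\[
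T_hV(x,a)=r_h(x,a)+\sigma_h(x,a,V),\qquad h\in[1:H],
\]
the values of a Markov policy $\pi=(\pi_1,\dots,\pi_H)$ and the optimal values are given by
\[
V_h^\pi(x)=T_hV_{h+1}^\pi\big(x,\pi_h(x)\big),\qquad V_h^\star(x)=\min_{a\in\Ab}T_hV_{h+1}^\star(x,a).
\]
Backward induction shows that $0\le V_h^\star\le V_h^\pi\le H-h+1$.

\subsection{The multipattern assumption}

The learner knows feature vectors $\varphi(x,a)\in\Rb^d$ with nonnegative entries summing to one. In particular, $\|\varphi(x,a)\|\le1$.

\begin{definition}
\label{d:multipattern}
The MDP is \emph{multipattern} if there are vectors $\theta_h\in\Rb^d$ with $\|\theta_h\|\le\sqrt d$ and mappings $\rho_h:\Rb^{\Xb}\to\Rb^d$, with monetary components for $h<H$ and with $\rho_H\equiv0$, such that for all $h$, $x$, $a$, and $V$,
\[
r_h(x,a)=\varphi(x,a)^\top\theta_h,\qquad \sigma_h(x,a,V)=\varphi(x,a)^\top\rho_h(V).
\]
\end{definition}

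This is the definition of \cite{RZ}, with coherence of the patterns weakened to the monetary property. We use it only through the relations
\begin{equation}
\label{linear}
T_hV(x,a)=\varphi(x,a)^\top\big(\theta_h+\rho_h(V)\big),\qquad
\|\theta_h+\rho_h(V)\|\le(1+H)\sqrt d\le2dH\quad\text{if }0\le V\le H.
\end{equation}

\section{The method and its regret}
\label{s:method}

\subsection{The learning algorithm}

In episode $\tau$ at stage $h$, the learner is in the state $x_h^\tau$, takes the action $a_h^\tau$, and, if $h<H$, observes a batch of next states $Y_{h+1}^{\tau,1},\dots,Y_{h+1}^{\tau,N}$. We abbreviate
\[
\varphi_h^\tau=\varphi(x_h^\tau,a_h^\tau),\qquad
\varPsi_h^\tau(V)=\varPsi_h\big(V(Y_{h+1}^{\tau,1}),\dots,V(Y_{h+1}^{\tau,N})\big),\qquad \varPsi_H^\tau\equiv0 .
\]
The following is Algorithm~1 of \cite{RZ}, with the regularization parameter $\lambda=1$ prescribed in their theorem.

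\begin{algorithm}
\label{a:main}
For $k=1,\dots,K$, receive an initial state $x_1^k$ and make two passes.

\smallskip\noindent\emph{Backward pass.} For $h=H,\dots,1$, compute
\begin{gather*}
\Lambda_h^k=I+\sum_{\tau<k}\varphi_h^\tau(\varphi_h^\tau)^\top,\qquad
w_h^k=(\Lambda_h^k)^{-1}\sum_{\tau<k}\varphi_h^\tau\big[r_h(x_h^\tau,a_h^\tau)+\varPsi_h^\tau(V_{h+1}^k)\big],\\
b_h^k(x,a)=\big\|(\Lambda_h^k)^{-1/2}\varphi(x,a)\big\|,\qquad
Q_h^k(x,a)=\Proj_{[0,H]}\big(\varphi(x,a)^\top w_h^k-\beta\,b_h^k(x,a)\big).
\end{gather*}
Set $V_h^k(x)=\min_aQ_h^k(x,a)$, and let $\pi_h^k(x)$ be a minimizer.

\smallskip\noindent\emph{Forward pass.} For $h=1,\dots,H$, take $a_h^k=\pi_h^k(x_h^k)$. If $h<H$, draw a batch of $N$ independent states from $\Pb_h(x_h^k,a_h^k)$, and let $x_{h+1}^k$ be its member with an independent, uniformly distributed index.
\end{algorithm}

The initial states may depend on the past in any way. We denote by $\Fc_h^k$ the $\sigma$-algebra of the history up to and including the choice of $a_h^k$. The state $x_1^k$ and all results of the $k$th backward pass are $\Fc_1^k$-measurable. Given $\Fc_h^k$, the state $x_{h+1}^k$ has the distribution $\Pb_h(x_h^k,a_h^k)$. The regret is
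\[
\Regret(K)=\sum_{k=1}^K\Delta^k,\qquad \Delta^k=V_1^{\pi^k}(x_1^k)-V_1^\star(x_1^k)\in[0,H].
\]

\subsection{The mechanism of the proof}

By \eqref{linear}, the backward pass estimates a linear function of the features, namely $T_hV_{h+1}^k$. If the error of this estimate is at most the bonus $\beta b_h^k$, then $V_h^k\le V_h^\star$, and it suffices to bound the gaps $W_h^k=V_h^{\pi^k}-V_h^k$. The gap at stage $h$ consists of a new error, which is at most
\[
g_h^k(x)=\min\big\{H,\,2\beta\,b_h^k(x,\pi_h^k(x))\big\},
\]
and of an error inherited from stage $h+1$, which is controlled by \eqref{L2}.

The form of \eqref{L2} suggests how to measure the gaps. Let $\mu_1^k$ be the unit mass at $x_1^k$, and let
\begin{equation}
\label{mu}
\mu_{h+1}^k=\sum_{x\in\Xb}\mu_h^k(x)\,\Pb_h\big(x,\pi_h^k(x)\big).
\end{equation}
Thus $\mu_h^k$ is the conditional distribution of $x_h^k$ given $\Fc_1^k$. For a family $f=(f^1,\dots,f^K)$ of functions on $\Xb$, put
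\[
\|f\|_{\mu_h}=\Big(\sum_{k=1}^K\sum_{x\in\Xb}\mu_h^k(x)f^k(x)^2\Big)^{1/2}.
\]
On each sample path this is a weighted Euclidean seminorm. We shall see that the families $W_h=(W_h^k)_k$ and $g_h=(g_h^k)_k$ satisfy $\|W_h\|_{\mu_h}\le\|g_h\|_{\mu_h}+\sqrt N\,\|W_{h+1}\|_{\mu_{h+1}}$, and that $\|g_h\|_{\mu_h}$ is limited by the growth of $\det\Lambda_h^k$. This leads to the following result.

\begin{theorem}
\label{t:main}
Suppose the MDP is multipattern. Let $p\in(0,1)$, $\varGamma=\ln(2dKH/p)$, and $\beta\ge6dH\sqrt{\varGamma}$. Then, with probability at least $1-p$, Algorithm~\ref{a:main} satisfies
\begin{equation}
\label{main}
\Regret(K)\le\Big(K\sum_{k=1}^K(\Delta^k)^2\Big)^{1/2}\le3\beta\,S_H\big(\sqrt N\big)\sqrt{2dK\ln(1+K)}.
\end{equation}
In particular, as $S_H(\sqrt N)\le S_H(N)$, the bound \eqref{RZ-bound} holds with $c_\beta=6$.
\end{theorem}

We prove the theorem in the Appendix, and close this section with two comments.

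For $N=1$, the bounds \eqref{RZ-bound} and \eqref{main} coincide. For $N\ge2$, we have $S_H(\sqrt N)\le4N^{(H-1)/2}$, so the exponent of $N$ is halved.

It is observed in \cite{RZ} that $N$ in \eqref{RZ-bound} may be replaced by any $c\ge1$ such that the coherent mappings $\sigma_h$ satisfy $\sigma_h(x,a,W)\le c\,\Pb_h(x,a)[W]$ for all $W\ge0$. This refinement carries over. For $W=V-V'$ and $t>0$, coherence and the inequality $2W\le t+W^2/t$ yield
\[
\sigma_h(x,a,V)-\sigma_h(x,a,V')\le\sigma_h(x,a,W)\le\frac t2+\frac{c}{2t}\,\Pb_h(x,a)[W^2].
\]
The infimum of the right-hand side over $t$ is $\sqrt{c\,\Pb_h(x,a)[W^2]}$. Since $N$ enters the proof only through \eqref{L2}, Theorem~\ref{t:main} then holds with $S_H(\sqrt c)$.

\appendix

\section{Proof of the regret bound}

Both lemmas below rest on one observation. Let $\Gc_1\subset\dots\subset\Gc_n$ be $\sigma$-algebras. Suppose that, for each $i$, the random variables $X_1,\dots,X_{i-1}$ are $\Gc_i$-measurable and $\Eb[e^{X_i}\,|\,\Gc_i]\le1$. Successive conditioning gives $\Eb[e^{X_1+\dots+X_n}]\le1$, and so, by Markov's inequality,
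\begin{equation}
\label{Markov}
\Pb[X_1+\dots+X_n>t]\le e^{-t}.
\end{equation}

We work under the assumptions of Theorem~\ref{t:main} and put $m=2dKH$, so that $e^{-\varGamma}=p/m$. The first inequality in \eqref{main} is the Cauchy--Schwarz inequality. The second is trivial if $\beta>m$, because its left-hand side is at most $KH$ and its right-hand side is at least $\beta$. We therefore assume that $\beta\le m$.

The first lemma says that the bonus covers the regression error.

\begin{lemma}
\label{l:regression}
With probability at least $1-p/2$, for all $k\in[1:K]$, $h\in[1:H]$, $x\in\Xb$, and $a\in\Ab$,
\[
\big|\varphi(x,a)^\top w_h^k-T_hV_{h+1}^k(x,a)\big|\le\beta\,b_h^k(x,a).
\]
\end{lemma}

\begin{proof}
Let $\bar w_h^k=\theta_h+\rho_h(V_{h+1}^k)$ and $u_h^k=w_h^k-\bar w_h^k$. By \eqref{linear}, the left-hand side equals $|\varphi(x,a)^\top u_h^k|$. By the Cauchy--Schwarz inequality, it is enough to show that $(u_h^k)^\top\Lambda_h^ku_h^k\le\beta^2$. For $u\in\Rb^d$ and $V:\Xb\to[0,H]$, define
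\[
Z_h^k(u,V)=\sum_{\tau<k}\big(2s_\tau\varepsilon_\tau-s_\tau^2\big),\qquad\text{where}\quad
s_\tau=u^\top\varphi_h^\tau,\quad \varepsilon_\tau=\varPsi_h^\tau(V)-\sigma_h(x_h^\tau,a_h^\tau,V).
\]
Note that $|\varepsilon_\tau|\le H$.

\smallskip\noindent\emph{Completing the square.}
Take $(u,V)=(u_h^k,V_{h+1}^k)$. The $\tau$th regression target equals $(\varphi_h^\tau)^\top\bar w_h^k+\varepsilon_\tau$, and thus $\Lambda_h^ku=\sum_{\tau<k}\varphi_h^\tau\varepsilon_\tau-\bar w_h^k$. This and the definition of $\Lambda_h^k$ give two expressions for the same number:
\[
u^\top\Lambda_h^ku=\sum_{\tau<k}s_\tau\varepsilon_\tau-u^\top\bar w_h^k,\qquad
u^\top\Lambda_h^ku=\sum_{\tau<k}s_\tau^2+\|u\|^2 .
\]
We subtract the second from twice the first and use $-2u^\top\bar w_h^k-\|u\|^2\le\|\bar w_h^k\|^2\le4d^2H^2$ to obtain
\begin{equation}
\label{square}
(u_h^k)^\top\Lambda_h^ku_h^k\le Z_h^k(u_h^k,V_{h+1}^k)+4d^2H^2 .
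\end{equation}

\smallskip\noindent\emph{Nonrandom arguments.}
If $u$ and $V$ are fixed, then $s_\tau$ is $\Fc_h^\tau$-measurable and $\Eb[\varepsilon_\tau\,|\,\Fc_h^\tau]=0$. On $[-H,H]$, the convex function $\varepsilon\mapsto e^{s_\tau\varepsilon/H^2}$ lies below its chord, whence
\[
\Eb\big[e^{s_\tau\varepsilon_\tau/H^2}\,\big|\,\Fc_h^\tau\big]\le\cosh(s_\tau/H)\le e^{s_\tau^2/(2H^2)}.
\]
Thus \eqref{Markov} applies to $X_\tau=(2s_\tau\varepsilon_\tau-s_\tau^2)/(2H^2)$ and $\Gc_\tau=\Fc_h^\tau$, and yields
\begin{equation}
\label{tail}
\Pb\big[Z_h^k(u,V)>20d^2H^2\varGamma\big]\le(p/m)^{10d^2}.
\end{equation}

\smallskip\noindent\emph{Rounding.}
For $w\in\Rb^d$ and $M\in\Rb^{d\times d}$, let
\[
V_{w,M}(x)=\min_{a\in\Ab}\Proj_{[0,H]}\big(\varphi(x,a)^\top w-\|M\varphi(x,a)\|\big).
\]
Divide $[-m,m]$ into $m^3$ equal intervals, and call $(u,w,M)$ a \emph{grid point} if each of its $2d+d^2\le3d^2$ entries is the midpoint of one of them. There are at most $m^{9d^2}$ grid points and at most $m/2$ pairs $(k,h)$. By \eqref{tail}, outside an event of probability at most $\frac12m^{9d^2+1}(p/m)^{10d^2}\le p/2$,
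\begin{equation}
\label{grid}
Z_h^k(u,V_{w,M})\le20d^2H^2\varGamma\quad\text{for all $k$, $h$, and all grid points $(u,w,M)$.}
\end{equation}

Suppose \eqref{grid} holds, and fix $k$ and $h$. We have $(u_h^k,V_{h+1}^k)=(u,V_{w,M})$ for $u=u_h^k$, $w=w_{h+1}^k$, and $M=\beta(\Lambda_{h+1}^k)^{-1/2}$; if $h=H$, we take $w=0$ and $M=0$. All entries of this triple lie in $[-m,m]$. Indeed, the Gram matrices dominate $I$ and the targets lie in $[0,2H]$, so the entries of $M$ are bounded by $\beta\le m$, the vectors $w$ and $w_h^k$ have norms at most $2H(K-1)$, and $\|u\|\le2H(K-1+d)\le m$.

Round the triple to a nearest grid point, and mark the resulting quantities by primes. Every entry moves by at most $\eta=m^{-2}$. As the features lie in the simplex, $|s_\tau-s_\tau'|\le\eta$, and $V_{w,M}$ moves by at most $(1+\sqrt d)\eta\le2d\eta$ at every state. Hence $|\varepsilon_\tau-\varepsilon_\tau'|\le4d\eta$, by \eqref{Lip}. Since $|s_\tau|$, $|s_\tau'|$, and $2|\varepsilon_\tau|$ do not exceed $m$, the original value of $Z_h^k$ minus the rounded one is
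\[
\sum_{\tau<k}\big[(s_\tau-s_\tau')(2\varepsilon_\tau-s_\tau-s_\tau')+2s_\tau'(\varepsilon_\tau-\varepsilon_\tau')\big]\le K(3+8d)m\eta\le\frac{11dK}{m}\le6 .
\]
Now \eqref{square}, \eqref{grid}, and $16\varGamma\ge16\ln2>10$ imply that
\[
(u_h^k)^\top\Lambda_h^ku_h^k\le20d^2H^2\varGamma+6+4d^2H^2\le36d^2H^2\varGamma\le\beta^2 .\qedhere
\]
\end{proof}

The second lemma says that the truncated bonuses are small in the mean square.

\begin{lemma}
\label{l:bonus}
With probability at least $1-p/2$, we have $\|g_h\|_{\mu_h}\le3\beta\sqrt{2d\ln(1+K)}$ for all $h\in[1:H]$.
\end{lemma}

\begin{proof}
Fix $h$, and let $z_k=b_h^k(x_h^k,a_h^k)^2\in[0,1]$. The rank-one update of the Gram matrix gives $\det\Lambda_h^{k+1}=(1+z_k)\det\Lambda_h^k$. As $z\le2\ln(1+z)$ on $[0,1]$ and $\Lambda_h^{K+1}\preceq(1+K)I$, on every sample path
\[
\sum_{k=1}^Kg_h^k(x_h^k)^2\le4\beta^2\sum_{k=1}^Kz_k\le8\beta^2\ln\det\Lambda_h^{K+1}\le8\beta^2d\ln(1+K).
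\]
Let $U_k=g_h^k(x_h^k)^2/H^2\in[0,1]$ and $\bar U_k=\Eb[U_k\,|\,\Fc_1^k]$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\Eb[e^{-U_k}\,|\,\Fc_1^k]\le1-\bar U_k/2\le e^{-\bar U_k/2}$. Thus \eqref{Markov} applies to $X_k=\bar U_k/2-U_k$ and $\Gc_k=\Fc_1^k$. Outside an event of probability at most $e^{-\varGamma}\le p/(2H)$, it gives
\[
\|g_h\|_{\mu_h}^2=H^2\sum_{k=1}^K\bar U_k\le2\sum_{k=1}^Kg_h^k(x_h^k)^2+2H^2\varGamma\le18\beta^2d\ln(1+K),
\]
where we used $H^2\varGamma\le\beta^2/36\le\beta^2d\ln(1+K)$. A union bound over $h$ finishes the proof.
\end{proof}

The rest of the argument is deterministic.

\begin{proof}[Proof of Theorem \ref{t:main}]
The conclusions of both lemmas hold with probability at least $1-p$; fix a sample path on which they do. By Lemma~\ref{l:regression}, the function projected in the definition of $Q_h^k$ lies between $T_hV_{h+1}^k-2\beta b_h^k$ and $T_hV_{h+1}^k$. The latter is nonnegative, and therefore
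\begin{equation}
\label{sandwich}
\min\big\{H,\,T_hV_{h+1}^k-2\beta b_h^k\big\}\le Q_h^k\le T_hV_{h+1}^k .
\end{equation}
If $V_{h+1}^k\le V_{h+1}^\star$, the right inequality gives $V_h^k\le\min_aT_hV_{h+1}^\star(\cdot,a)=V_h^\star$. By backward induction, $V_h^k\le V_h^\star$ for all $h$. Hence the gaps $W_h^k=V_h^{\pi^k}-V_h^k$ take values in $[0,H]$, and $\Delta^k\le W_1^k(x_1^k)$.

We claim that, for every $x$ and $a=\pi_h^k(x)$,
\begin{equation}
\label{recursion}
W_h^k(x)\le g_h^k(x)+\sqrt{N\,\Pb_h(x,a)\big[(W_{h+1}^k)^2\big]},
\end{equation}
where the last term is absent for $h=H$. This is clear if $g_h^k(x)=H$ or $V_h^k(x)=H$. Otherwise, the left inequality in \eqref{sandwich} gives $V_h^k(x)\ge T_hV_{h+1}^k(x,a)-g_h^k(x)$. Consequently,
\[
W_h^k(x)\le g_h^k(x)+\sigma_h\big(x,a,V_{h+1}^{\pi^k}\big)-\sigma_h\big(x,a,V_{h+1}^k\big),
\]
and \eqref{recursion} follows from \eqref{L2}.

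We apply $\|\cdot\|_{\mu_h}$ to the nonnegative functions in \eqref{recursion}. By the triangle inequality and \eqref{mu},
\[
\|W_h\|_{\mu_h}\le\|g_h\|_{\mu_h}+\sqrt N\,\|W_{h+1}\|_{\mu_{h+1}}\quad(h<H),\qquad \|W_H\|_{\mu_H}\le\|g_H\|_{\mu_H}.
\]
Iterating and using Lemma~\ref{l:bonus}, we conclude that
\[
\Big(\sum_{k=1}^K(\Delta^k)^2\Big)^{1/2}\le\|W_1\|_{\mu_1}\le\sum_{h=1}^HN^{(h-1)/2}\|g_h\|_{\mu_h}\le3\beta\,S_H\big(\sqrt N\big)\sqrt{2d\ln(1+K)}.
\]
Multiplication by $\sqrt K$ yields \eqref{main}.
\end{proof}

\begin{thebibliography}{10}

\bibitem{APS}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
\newblock Improved algorithms for linear stochastic bandits.
\newblock {\em Advances in Neural Information Processing Systems}, 24, 2011.

\bibitem{CDH}
Y.~Chen, Y.~Du, P.~Hu, S.~Wang, D.~Wu, and L.~Huang.
\newblock Provably efficient iterated {CVaR} reinforcement learning with function approximation and human feedback.
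\newblock arXiv:2307.02842, 2023.

\bibitem{CKMR}
A.~Cohen, H.~Kaplan, Y.~Mansour, and A.~Rosenberg.
\newblock Near-optimal regret bounds for stochastic shortest path.
\newblock arXiv:2002.09869, 2020.

\bibitem{DR}
D.~Dentcheva and A.~Ruszczy\'nski.
\newblock Mini-batch risk forms.
\newblock {\em SIAM Journal on Optimization}, 33(2):615--637, 2023.

\bibitem{DWH}
Y.~Du, S.~Wang, and L.~Huang.
\newblock Provably efficient risk-sensitive reinforcement learning: Iterated {CVaR} and worst path.
\newblock In {\em International Conference on Learning Representations}, 2023.

\bibitem{FR}
D.~J. Foster and A.~Rakhlin.
\newblock Foundations of reinforcement learning and interactive decision making.
\newblock arXiv:2312.16730.

\bibitem{JLM}
C.~Jin, Q.~Liu, and S.~Miryoosefi.
\newblock Bellman eluder dimension: New rich classes of {RL} problems, and sample-efficient algorithms.
\newblock arXiv:2102.00815, 2021.

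\bibitem{JYWJ}
C.~Jin, Z.~Yang, Z.~Wang, and M.~I. Jordan.
\newblock Provably efficient reinforcement learning with linear function approximation.
\newblock In {\em Conference on Learning Theory}, pages 2137--2143. PMLR, 2020.

\bibitem{LL}
H.~Liang and Z.-Q. Luo.
\newblock Regret bounds for risk-sensitive reinforcement learning with {L}ipschitz dynamic risk measures.
\newblock arXiv:2306.02399, 2023.

\bibitem{M}
R.~Munos.
\newblock Performance bounds in {$L_p$}-norm for approximate value iteration.
\newblock {\em SIAM Journal on Control and Optimization}, 46(2):541--561, 2007.

\bibitem{PR}
A.~Patel and A.~Ruszczy\'nski.
\newblock Mini-batch risk-averse deep {Q}-learning: A robot navigation case study.
\newblock arXiv:2609.07998, 2026.

\bibitem{RVR}
D.~Russo and B.~Van~Roy.
\newblock Eluder dimension and the sample complexity of optimistic exploration.
\newblock {\em Advances in Neural Information Processing Systems}, 26, 2013.

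\bibitem{R}
A.~Ruszczy\'nski.
\newblock Risk-averse dynamic programming for {M}arkov decision processes.
\newblock {\em Mathematical Programming}, 125(2):235--261, 2010.

\bibitem{RZ}
A.~Ruszczy\'nski and T.~Zhang.
\newblock Reinforcement learning with {M}arkov risk measures and multipattern risk approximation.
\newblock arXiv:2605.00654, version of November 1, 2026.

\bibitem{XGH}
W.~Xu, X.~Gao, and X.~He.
\newblock Regret bounds for {M}arkov decision processes with recursive optimized certainty equivalents.
\newblock arXiv:2301.12601, 2023.

\end{thebibliography}

\end{document}
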